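\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{problem}{Problem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\WED}{\mathsf{WED}}
\newcommand{\CED}{\mathsf{CED}}
\newcommand{\WPM}{\mathsf{WPM}}
\newcommand{\CPM}{\mathsf{CPM}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Data-Efficient Quickest Change Detection\\ with Guarantees on the Tail of the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection with a constraint on the pre-change duty cycle is studied when long
delays must be exponentially unlikely. For the average delay, every positive duty cycle is known
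to be asymptotically as good as full sampling. For an exponential delay penalty of rate $\theta$,
there is shown to be a critical duty cycle, equal to $\theta/D(f_0\|f_1)$. Above it, skipping
observations costs a bounded amount of delay. Below it, the delay of every policy is of the order
of the mean time to false alarm. For likelihood ratios bounded away from zero, the minimax delay
is determined up to an additive constant that is uniform in both constraints, and is attained
using a shifted DE-CuSum algorithm. The general problem, with finitely many costly experiments
and finitely many post-change models, is then solved to first order. For all but countably many
$\theta$, a single-letter description of the achievable delays is obtained, in which the budget
enters only through a critical value of $\theta$. Finally, the best exponent of the probability
of missing a deadline is found for every duty cycle and any number of identical data streams.
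\end{abstract}

\section{Introduction}\label{sec:intro}
In quickest change detection, the density of a sequence of observations switches from $f_0$ to
$f_1$ at an unknown time. An alarm has to be raised soon after the switch, while the false alarm
rate is held below a level $\alpha$. In the minimax formulations of Lorden \cite{lorden} and
Pollak \cite{pollak}, the smallest average delay is asymptotic to $|\log\alpha|/D(f_1\|f_0)$.
The CuSum algorithm \cite{page} attains this value, and is exactly optimal in Lorden's
formulation \cite{moustakides}.

In \cite{bv}, Banerjee and Veeravalli allow only a fraction $\beta$ of the pre-change observations
to be taken. They show that, for every $\beta>0$, the average delay of their DE-CuSum algorithm
is within a constant of that of the CuSum algorithm. Asymptotic optimality has since been proved
for composite post-change models \cite{bvcomp}, for several experiments with cost constraints
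\cite{lubenia}, for several streams of which one is observed at a time \cite{xmm}, and for general
controlled sensing \cite{vfm}. In each case, the leading term of the average delay does not depend
on how little is observed before the change.

These results leave open how much data a reliable detector needs. A sleeping detector can be
misled by the few observations it takes, and the average hides the long delays that follow.
Such delays matter when the damage compounds, when there is a deadline, or when the change is
transient. Without observation control, Poor \cite{poor} solved Lorden's problem exactly for an
exponential delay penalty, and the probability of late detection is studied in
\cite{huang,tajer}. With observation control, Chandar and Tchamkerten \cite{chandar} found the
sampling rates at which a transient change can be detected with probability tending to one.
We know of no earlier characterization of the best tail of the delay under a duty cycle constraint.

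In this paper we give such a characterization. The delay $T$ is measured by the worst case of
$\theta^{-1}\log\E[e^{\theta T}]$. A value $d$ of this metric guarantees that
$\Prob(T>d+x)\le e^{-\theta x}$ for all $x$. There are three results.

\begin{enumerate}
\item For the model of \cite{bv} we obtain non-asymptotic bounds on the minimax delay
(Theorem~\ref{thm:onoff}). If $f_1/f_0$ is bounded away from zero, they differ by a constant that
depends on neither $\alpha$ nor $\beta$. With $\beta_c=\theta/D(f_0\|f_1)<1$, the minimax delay is then
\begin{equation}\label{eq:three}
\begin{cases}
\dfrac{|\log\alpha|}{I(\theta)}+O(1), & \beta>\beta_c,\\[2ex]
\dfrac{|\log\alpha|}{I(\theta)}+\dfrac{|\log\alpha|-\log|\log\alpha|}{\theta}+O(1), & \beta=\beta_c,\\[2ex]
\dfrac{1-\beta/\beta_c}{\alpha}+O(1), & \beta<\beta_c,
\end{cases}
\end{equation}
as $\alpha\to0$, where $I(\theta)$ is a R\'enyi divergence.

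\item For any finite family of experiments with costs, and any finite family of post-change models,
we find the region of achievable first-order delays for all but countably many $\theta$
(Theorem~\ref{thm:general}). The budget determines a critical value of $\theta$, and has no effect
on the region below that value. In contrast with the average delay \cite{vfm}, there may be no
policy that is asymptotically optimal for all post-change models at once.

\item For $K\ge1$ identical streams and any duty cycle, we find the best exponent of the probability
of missing a deadline (Theorem~\ref{thm:deadline}).
\end{enumerate}

The second result may be compared with controlled hypothesis testing at a fixed sample size.
There the exponents are known for two hypotheses \cite{hayashi}, while \cite{nav} gives upper and
lower bounds for more than two.

Several ideas are taken from earlier work. The sleep mechanism is that of \cite{bv}, and adding
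$\theta$ to the log likelihood ratio is due to \cite{poor}. The lower bounds average over the
change point, with extra weight on the first slot, as in \cite{pt}. Sparse screening followed by
dense sampling appears in \cite{chandar}. Our rule for choosing experiments is an approachability
strategy \cite{blackwell} with an exponential potential \cite{cbl}. The converse for deadlines
combines the tilting argument behind Hoeffding's exponent \cite{hoeffding,blahut} with a division
of time like that in the straight-line bound of \cite{sgb}.

The problems are formulated in Section~\ref{sec:form}. The model of \cite{bv} is treated in
Sections~\ref{sec:algo} and~\ref{sec:analysis}, the general model in Section~\ref{sec:general},
and deadlines in Section~\ref{sec:deadline}. Gaussian examples are given in
Section~\ref{sec:curves}. The notation is collected in Table~\ref{tab:glossary}.

\begin{table}[htbp]
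\centering
\caption{Glossary}\label{tab:glossary}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Definition/Interpretation}\\
\hline
$\Prob_{\nu,i}$, $\E_{\nu,i}$ & change at time $\nu$ to post-change model $i$\\
$\Prob_\infty$, $\E_\infty$ & no change\\
$\gamma$ & mean time to false alarm, $\E_\infty[\tau]$\\
$Z_n^i$, $L_n^i$ & log likelihood ratio of slot $n$, and of slots $1,\dots,n$\\
$\WED$, $\CED$ & worst-case and conditional exponential delay\\
$\WPM$, $\CPM$ & worst-case and conditional probability of a miss\\
$x^+$, $x^-$ & $\max\{x,0\}$, $\max\{-x,0\}$\\
$|p|$, $w\circ\mathbf s$ & $\sum_ip_i$, and the vector $(w_is_i)_i$\\
\hline
\end{tabular}
\end{table}

\section{Data-Efficient Minimax Formulation}\label{sec:form}
There is a finite set of experiments, and experiment $u$ costs $\rho(u)\ge0$. Its outcome has
density $f_0^u$ before the change point $\nu$ and density $f_i^u$ from time $\nu$ on, where
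$i\in\{1,\dots,H\}$ is unknown. Given the experiment, the outcome is independent of the past.
We assume that $f_0^u,\dots,f_H^u$ are mutually absolutely continuous and that
\[
D_i^u=D(f_0^u\|f_i^u)<\infty .
\]
Let $U_n$ and $X_n$ be the experiment and the outcome at time $n$. Let
$I_n=[\xi,U_1,X_1,\dots,U_n,X_n]$, where $\xi$ is an independent random seed. A policy $\Psi$
chooses $U_{n+1}$ as a function of $I_n$, and raises the alarm at a stopping time $\tau\ge1$ with
$\gamma=\E_\infty[\tau]<\infty$. We write
\[
Z_n^i=\log\frac{f_i^{U_n}(X_n)}{f_0^{U_n}(X_n)},\qquad L_n^i=\sum_{k=1}^nZ_k^i,\qquad
T_\nu=(\tau-\nu+1)^+ .
\]

Two special cases will be used. In the \emph{on-off model} of \cite{bv}, $H=1$. The decision
maker either observes, at cost 1, a variable with density $f_0$ or $f_1\ne f_0$, or skips it at
cost 0, in which case $Z_n=0$. In the \emph{$K$-stream model} there are $K$ such streams, and
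model $i$ means that only stream $i$ changes. In each slot one stream is observed at cost 1,
or none at cost 0.

The false alarm rate and the pre-change duty cycle are
\[
\FAR(\Psi)=\frac1\gamma,\qquad
\PDC(\Psi)=\frac1\gamma\,\E_\infty\Big[\sum_{n=1}^\tau\rho(U_n)\Big].
\]
\begin{remark}
This $\PDC$ is the long-run cost per slot when the policy is restarted after each false alarm.
The metric in \cite{bv} is instead a limit over late change points, conditioned on no alarm.
That limit does not constrain any finite initial period. For example, it is zero for a policy
that observes everything until a very late time, and then observes nothing and stops on a coin
toss. It therefore cannot be used for lower bounds that depend on $\beta$.
\end{remark}

For $\theta>0$, the exponential delays in the senses of Lorden and Pollak are
\begin{align*}
\WED_i(\Psi)&=\sup_\nu\ \esssup\ \theta^{-1}\log\E_{\nu,i}\big[e^{\theta T_\nu}\mid I_{\nu-1}\big],\\
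\CED_i(\Psi)&=\sup_\nu\ \theta^{-1}\log\E_{\nu,i}\big[e^{\theta T_\nu}\mid\tau\ge\nu\big].
\end{align*}
For a deadline $n$, the probabilities of a miss are
\[
\WPM_n(\Psi)=\max_i\sup_\nu\ \esssup\ \Prob_{\nu,i}(T_\nu>n\mid I_{\nu-1}),\qquad
\CPM_n(\Psi)=\max_i\sup_\nu\ \Prob_{\nu,i}(T_\nu>n\mid\tau\ge\nu).
\]
Values of $\nu$ with $\Prob_\infty(\tau\ge\nu)=0$ are omitted. Since $\{\tau\ge\nu\}$ is determined
by $I_{\nu-1}$, we have $\CED_i\le\WED_i$ and $\CPM_n\le\WPM_n$. A policy is \emph{feasible} if
$\FAR\le\alpha$ and $\PDC\le\beta$.

\begin{problem}\label{prob:exp}
Minimize $\max_i\WED_i$, or $\max_i\CED_i$, over the feasible policies.
\end{problem}
\begin{problem}\label{prob:miss}
Minimize $\WPM_n$, or $\CPM_n$, over the feasible policies.
\end{problem}

All lower bounds will be proved for the conditional metrics, and all upper bounds for the
worst-case metrics. Each result thus covers both versions of its problem. The lower bounds for
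Problem~\ref{prob:exp} rest on the following lemma.

\begin{lemma}\label{lem:V}
For any policy and any $r\in[1,\gamma]$, let $V_0^i=r$ and $V_n^i=1+V_{n-1}^ie^{\theta+Z_n^i}$. Then
\[
\E_\infty[V^i_{\tau\wedge n}]\le2\gamma\,e^{\theta\,\CED_i}\qquad\text{for all }n\ge1 .
\]
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{The Shifted DE-CuSum Algorithm}\label{sec:algo}
In this section and the next we consider the on-off model and drop the index $i$. Let
$Z=\log(f_1(X)/f_0(X))$, $D_0=D(f_0\|f_1)$, and
\[
\chi(v)=-\log\E_\infty[e^{vZ}],\qquad 0\le v\le1 .
\]
The function $\chi$ is strictly concave, and $\chi(v)/v$ decreases from $D_0$ to $0$ on $(0,1]$.
Fix $0<\theta<D_0$, and let $s\in(0,1)$ be the root of $\chi(s)=\theta s$. Thus
\begin{equation}\label{eq:s}
\E_\infty[e^{s(\theta+Z)}]=1 .
\end{equation}
Define
\[
I(\theta)=\frac{\theta s}{1-s}=\frac{\chi(s)}{1-s},\qquad \beta_c=\frac{\theta}{D_0}.
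\]
The number $I(\theta)$ is the R\'enyi divergence of order $s$ of $f_1$ from $f_0$.
It tends to $D(f_1\|f_0)$ as $\theta\to0$.

\begin{algorithm}[Shifted DE-CuSum: $\Psi(A,\mu,h)$]\label{alg:shift}
Fix $A>0$, $\mu>\theta$ and $h>0$, and set $W_0=0$. Observe $X_{n+1}$ if and only if $W_n\ge0$, and let
\[
W_{n+1}=\begin{cases}
W_n+\mu, & W_n<0,\\
\max\{W_n+\theta+Z_{n+1},\,-h\}, & W_n\ge0 .
\end{cases}
\]
Stop at $\tau=\inf\{n\ge1:W_n\ge A\}$.
\end{algorithm}

This differs from the DE-CuSum algorithm in two ways. The log likelihood ratio is shifted by
$\theta$, and the statistic is not reset to zero at the end of a sleep.

The role of $\beta_c$ can be seen as follows. After the change, the data imitate $f_0$ with
probability about $e^{-D_0}$ per observation. While they do so, a feasible policy observes a
fraction $\beta$ of the slots and rarely stops. A delay of $n$ slots thus has probability about
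$e^{-\beta D_0n}$ or more, and is penalized by $e^{\theta n}$.

\section{Analysis and Design of the Shifted DE-CuSum Algorithm}\label{sec:analysis}
In this section $c$ and $C$ denote positive constants that depend only on $f_0$, $f_1$ and
$\theta$. Their values may change from line to line. We write $N$ for the number of observations
taken up to $\tau$. For $0<\kappa\le D_0+1/s$ we use the parameters
\begin{equation}\label{eq:param}
\mu=\theta+\kappa,\qquad h=h(\kappa)=\min\{x\ge1:\E_\infty[(Z+x)^-]\le\kappa\},\qquad
A=\mu+\frac1s\log\frac2\alpha .
\end{equation}
The number $h(\kappa)$ is finite because $D_0<\infty$. It is bounded in $\kappa$ if $f_1/f_0$ is
bounded away from zero.

\subsection{Meeting the $\PDC$ and $\FAR$ constraints}
\begin{theorem}\label{thm:constraints}
With the parameters \eqref{eq:param}, Algorithm~\ref{alg:shift} satisfies
$1/\alpha\le\gamma<\infty$ and
\begin{equation}\label{eq:count}
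D_0\,\E_\infty[N]\le(\theta+\kappa)\gamma-A .
\end{equation}
\end{theorem}
\begin{IEEEproof}
In every slot, $W_n$ rises by at least $\theta$ with conditional probability at least
$\Prob_\infty(Z\ge0)>0$. Since $W_n\ge-h$, it follows that $\gamma<\infty$.

The truncation at $-h$ acts only in observed slots, and in each of these it adds at most
$\E_\infty[(Z+h)^-]\le\kappa$ on average. By Wald's lemma,
\[
A\le\E_\infty[W_\tau]\le\mu(\gamma-\E_\infty[N])+(\theta-D_0+\kappa)\E_\infty[N],
\]
which is \eqref{eq:count}.

By \eqref{eq:s}, the conditional mean increment of $e^{sW_n^+}$ is at most 1 in an observed slot.
In a skipped slot it is at most $e^{s\mu}$. Hence $e^{sA}\le1+e^{s\mu}\gamma\le2e^{s\mu}\gamma$,
that is, $\gamma\ge1/\alpha$.
\end{IEEEproof}

\subsection{$\WED$ of the shifted DE-CuSum algorithm}
\begin{theorem}\label{thm:delay}
With the parameters \eqref{eq:param}, Algorithm~\ref{alg:shift} satisfies
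\[
\theta\,\WED\le(1-s)A+\log\frac1\kappa+h(\kappa)+C .
\]
\end{theorem}
\begin{IEEEproof}
By the Markov property it suffices to consider a change at time 1, with $W_0=w\in[-h,A)$.
Let $S_n$ be the number of slots skipped up to time $n$. The recursion gives
$\theta n+L_n\le W_n-w-\kappa S_n$. By a change of measure,
\begin{equation}\label{eq:tailsum}
\E_1[e^{\theta\tau}]=1+(e^\theta-1)\sum_{n\ge0}e^{\theta n}\Prob_1(\tau>n)
\le1+(e^\theta-1)e^{-w}\sum_{n\ge0}\E_\infty[e^{W_n-\kappa S_n};\tau>n].
\end{equation}
Let $c_0=(e^\theta-1)/2$. Since $\E_\infty[e^Z]=1$, there is a constant $b_0\ge0$ with
$\E_\infty[e^{\theta+Z};\theta+Z\le b_0]\ge1+c_0$. Put
\[
B=e^{(1-s)(A+b_0)},\qquad G(x)=(Be^{sx}-e^x)\,\indic_{\{0\le x\le A+b_0\}} .
\]
Then $0\le G(x)\le Be^{sx}-e^x\indic_{\{x\le A+b_0\}}$ for all $x$, and the truncation at $-h$
does not change the value of $G$. If $W_n=x\in[0,A)$, then \eqref{eq:s} gives
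\[
\E_\infty[G(W_{n+1})\mid I_n]\le Be^{sx}-(1+c_0)e^x=G(x)-c_0e^x .
\]
If $W_n=x<0$, then
\[
G(W_{n+1})\le Be^{s\mu}\le G(x)-c_0e^x+(Be^{s\mu}+c_0).
\]
Multiply these inequalities by $e^{-\kappa S_n}\indic_{\{\tau>n\}}$, which is nonincreasing in $n$,
take expectations, and sum over $n$. The sum of $e^{-\kappa S_n}$ over the $n$ with $W_n<0$ is at
most $1/(1-e^{-\kappa})$. Therefore
\[
c_0\sum_{n\ge0}\E_\infty[e^{W_n-\kappa S_n};\tau>n]\le G(w)+\frac{Be^{s\mu}+c_0}{1-e^{-\kappa}} .
\]
Now $e^{-w}G(w)\le B$, $e^{-w}\le e^h$ and $\kappa\le C$. Thus \eqref{eq:tailsum} gives
$\E_1[e^{\theta\tau}]\le CBe^h/\kappa$.
\end{IEEEproof}

\subsection{A lower bound for all policies}
Let $0<\alpha<1$, $0\le\beta\le1$, and $\Delta=\beta D_0-\theta$. Define $J=J(\alpha,\beta)$ as the
root of
\begin{equation}\label{eq:J}
(\Delta+\alpha J)\,e^{J}=\alpha^{-(1-s)/s}.
\end{equation}
The left side increases from $0$ to $\infty$ on the set where it is positive, so the root exists
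and is unique.

\begin{theorem}\label{thm:lower}
Every feasible policy satisfies $\theta\,\CED\ge J(\alpha,\beta)-C$.
\end{theorem}
\begin{IEEEproof}
Let $J'=\theta\,\CED$, which is positive and may be assumed finite. Take $V_n$ from
Lemma~\ref{lem:V} with $r=\gamma$. We study $\log V_n$ and $V_n^s$.

First,
\[
\log V_n-\log V_{n-1}=\theta+Z_n+\phi_n,\qquad
\phi_n=\log\big(1+e^{-\theta-Z_n}/V_{n-1}\big)>0 .
\]
By Lemma~\ref{lem:V}, Fatou's lemma and Jensen's inequality,
$0\le\E_\infty[\log V_\tau]\le J'+\log(2\gamma)$. Wald's lemma and $\E_\infty[N]\le\beta\gamma$ give
\begin{equation}\label{eq:log}
D_0\E_\infty[N]-\theta\gamma-\log\gamma\ \le\ \E_\infty\Big[\sum_{n\le\tau}\phi_n\Big]
\ \le\ \Delta\gamma+J'+1 .
\end{equation}

Second, let $q_n=\E_\infty[V_n^s\mid I_{n-1}]-V_{n-1}^s$. In a skipped slot,
$q_n\ge(e^{s\theta}-1)V_{n-1}^s$. In an observed slot, \eqref{eq:s} shows that $q_n=g(V_{n-1})$, where
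\[
g(v)=\E_\infty\big[(1+ve^{\theta+Z})^s-(ve^{\theta+Z})^s\big]
\]
is positive and nonincreasing. By Lemma~\ref{lem:V}, Jensen's inequality and monotone convergence,
\begin{equation}\label{eq:power}
\E_\infty\Big[\sum_{n\le\tau}q_n\Big]\le(2\gamma e^{J'})^s .
\end{equation}
Put $b=(1-\beta_c)/2$. There are two cases.

\emph{Case 1: $\E_\infty[N]\le(1-b)\gamma$.} Let $\kappa'=\Delta+\alpha(J'+1)$. By \eqref{eq:log},
$\E_\infty[\sum_{n\le\tau}\phi_n]\le\kappa'\gamma$. So $\kappa'>0$, and the expected number of
slots with $\phi_n>2\kappa'/b$ is at most $b\gamma/2$. Hence the expected number of skipped slots
with $\phi_n\le2\kappa'/b$ is at least $b\gamma/2$. In a skipped slot,
$\phi_n\ge e^{-\theta}/(2V_{n-1})$. Each of these slots therefore has $V_{n-1}\ge c/\kappa'$ and
$q_n\ge c(\kappa')^{-s}$. By \eqref{eq:power},
\[
\big(\Delta+\alpha(J'+1)\big)e^{J'}\ge c\,\gamma^{(1-s)/s}\ge c\,\alpha^{-(1-s)/s},
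\]
where we may take $c\le1$. Comparison with \eqref{eq:J} gives $J\le J'+1+\log(1/c)$.

\emph{Case 2: $\E_\infty[N]>(1-b)\gamma$.} Then $\beta>1-b$ and $\Delta>bD_0$, so \eqref{eq:J} gives
\[
J\le\frac{1-s}{s}|\log\alpha|+C\le\frac{1-s}{s}\log\gamma+C .
\]
If $\log\gamma>bD_0\gamma/2$, then $\gamma\le C$ and $J\le C$, and there is nothing to prove.
Otherwise \eqref{eq:log} gives $\E_\infty[\sum_{n\le\tau}\phi_n]\ge bD_0\gamma/2$. We have
$\E_\infty[\phi_n\mid I_{n-1}]\le\bar\phi(V_{n-1})$, where
\[
\bar\phi(v)=\log(1+1/v)+\E_\infty[\log(1+e^{-Z}/v)] .
\]
This function is finite at $v=1$ and decreases to zero. Fix $v_0$ with $\bar\phi(v_0)\le bD_0/4$.
The expected number of slots with $V_{n-1}\le v_0$ is then at least
$bD_0\gamma/(4\bar\phi(1))$, and each of them has $q_n\ge c$. By \eqref{eq:power},
$J'\ge\frac{1-s}{s}\log\gamma-C\ge J-C$.
\end{IEEEproof}

\subsection{Optimality of the shifted DE-CuSum algorithm}
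\begin{theorem}\label{thm:onoff}
Let $0<\theta<D_0$, and let $d^*(\alpha,\beta)$ be the value of either version of
Problem~\ref{prob:exp} in the on-off model. For all $0<\alpha<1$ and $0\le\beta\le1$,
\[
J(\alpha,\beta)-C\ \le\ \theta\,d^*(\alpha,\beta)\ \le\ J(\alpha,\beta)+h(\kappa)+C,
\qquad \kappa=\max\{\alpha,\Delta+\alpha J\}.
\]
In particular, if $f_1/f_0$ is bounded away from zero, then
$|d^*(\alpha,\beta)-J(\alpha,\beta)/\theta|\le C$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, note two consequences of
\eqref{eq:J}. If $J\le0$ then $D_0e^J\ge1$, so always $J\ge-C$. If $\Delta+\alpha J>1$ then
$\alpha J\le\alpha|\log\alpha|/s\le1/s$, so always $\kappa\le D_0+1/s$.

Let $t_0\ge0$ and $t_1\ge1$ be the smallest integers with $\theta t_0+A\ge J+1$ and
$\theta t_1\ge J+1$. Let $\Psi_0$ run Algorithm~\ref{alg:shift} with the parameters
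\eqref{eq:param}, and then wait $t_0$ slots, without observing, before raising the alarm.
Let $\Psi_1$ observe nothing and stop at time $t_1$. By \eqref{eq:count}, both policies satisfy
\begin{equation}\label{eq:both}
D_0\E_\infty[N]\le(\theta+\kappa)\E_\infty[\tau]-(J+1).
\end{equation}
Both also satisfy $\theta\,\WED\le J+h(\kappa)+C$. This is clear for $\Psi_1$. For $\Psi_0$,
Theorem~\ref{thm:delay} gives
\[
\theta\,\WED\le\theta t_0+(1-s)A+\log(1/\kappa)+h(\kappa)+C .
\]
If $t_0=0$, use $\kappa\ge\Delta+\alpha J$ and \eqref{eq:J}. If $t_0>0$, use
$\theta t_0\le J+1+\theta-A$ and $\log(1/\kappa)\le|\log\alpha|\le sA$.

If $t_1\ge1/\alpha$, then $\Psi_1$ is feasible. Otherwise, by Theorem~\ref{thm:constraints}, an
initial coin toss between $\Psi_0$ and $\Psi_1$ can be chosen so that $\E_\infty[\tau]=1/\alpha$.
The bound on $\WED$ and \eqref{eq:both} hold for this mixture. Since
$\kappa\le\Delta+\alpha(J+1)$, we get
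$D_0\E_\infty[N]\le(\theta+\Delta)/\alpha=\beta D_0/\alpha$. Thus $\PDC\le\beta$.
\end{IEEEproof}

\begin{corollary}
Fix $\beta$ and let $\alpha\to0$. The first line of \eqref{eq:three} holds whenever $D_0<\infty$.
All three lines hold if $f_1/f_0$ is bounded away from zero.
\end{corollary}
\begin{IEEEproof}
If $\Delta>0$, then $J=\frac{1-s}{s}|\log\alpha|-\log\Delta+o(1)$ and $\kappa\to\Delta$, so
$h(\kappa)$ is bounded. If $\Delta=0$, then $Je^J=\alpha^{-1/s}$, so
$J=|\log\alpha|/s-\log|\log\alpha|+O(1)$. If $\Delta<0$, then $J=-\Delta/\alpha+o(1)$.
\end{IEEEproof}

\subsection{Design of the shifted DE-CuSum algorithm}
For fixed $\beta>\beta_c$, neither the coin toss nor the wait is needed. Choose
\[
\mu=\beta D_0,\qquad h=h(\beta D_0-\theta),\qquad A=\mu+s^{-1}\log(2/\alpha).
\]
By Theorems~\ref{thm:constraints} and~\ref{thm:delay}, Algorithm~\ref{alg:shift} is then feasible
and attains the first line of \eqref{eq:three}. As in \cite{bv}, the parameters that control the
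observations do not depend on $\alpha$.

\section{Several Experiments and Several Post-Change Models}\label{sec:general}
We return to the general model, with $\beta>\min_u\rho(u)$. Below, $\lambda$ is a probability vector
on the experiments and $w$ is a probability vector on $\{1,\dots,H\}$. The budget enters only through
\begin{equation}\label{eq:thetastar}
\theta^*(\beta)=\max\Big\{\min_i\sum_u\lambda_uD_i^u\ :\ \sum_u\lambda_u\rho(u)\le\beta\Big\}.
\end{equation}
For $p\in[0,1]^H$ with $|p|\le1$, let
\[
\chi_u(p)=-\log\int(f_0^u)^{1-|p|}\prod_{i=1}^H(f_i^u)^{p_i}.
\]
This function is continuous by dominated convergence, and vanishes at the unit vectors. Define
\begin{align*}
\mathcal B(\theta)&=\{p:\ \max_u\chi_u(p)<\theta|p|\},\\
\mathcal D(\theta)&=\Big\{d\in[0,\infty)^H:\ \theta\sum_ip_id_i\ge1-|p|\ \text{ for all }p\in\mathcal B(\theta)\Big\},\\
s(\theta)&=\inf\{|p|:p\in\mathcal B(\theta)\},\qquad I(\theta)=\frac{\theta s(\theta)}{1-s(\theta)} .
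\end{align*}
None of these depends on the costs. In the on-off model, $s(\theta)$ and $I(\theta)$ are the
quantities of Section~\ref{sec:algo}, and $\theta^*(\beta)=\beta D_0$. Points near the unit vectors
belong to $\mathcal B(\theta)$. Hence $s(\theta)<1$, and every $d\in\mathcal D(\theta)$ has
positive entries.

\subsection{Lower bounds}
\begin{theorem}\label{thm:genlower}
Let $p\in\mathcal B(\theta)$ and $\delta=\theta|p|-\max_u\chi_u(p)$. Every feasible policy satisfies
\begin{align}
\theta\sum_ip_i\,\CED_i&\ge(1-|p|)\,|\log\alpha|+\log(\delta/2),\label{eq:infobound}\\
\max_i\CED_i&\ge\big(1-\theta^*(\beta)/\theta\big)/\alpha .\label{eq:budgetbound}
\end{align}
\end{theorem}
\begin{IEEEproof}
Take $r=1$ in Lemma~\ref{lem:V}, and let $\Pi_n=\prod_i(V_n^i)^{p_i}\ge1$. Whichever experiment is
used, $\E_\infty[\Pi_n\mid I_{n-1}]\ge e^\delta\Pi_{n-1}\ge\Pi_{n-1}+\delta$. By H\"older's
inequality and Lemma~\ref{lem:V},
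\[
\delta\,\E_\infty[\tau\wedge n]\le\E_\infty[\Pi_{\tau\wedge n}]
\le(2\gamma)^{|p|}\exp\Big(\theta\sum_ip_i\,\CED_i\Big).
\]
Letting $n\to\infty$ and using $\gamma\ge1/\alpha$ proves \eqref{eq:infobound}.

Let $\lambda_u\gamma$ be the expected number of uses of experiment $u$ up to $\tau$ under
$\Prob_\infty$. This $\lambda$ meets the constraint in \eqref{eq:thetastar}, so some $i$ has
$\sum_u\lambda_uD_i^u\le\theta^*(\beta)$. By a change of measure, Jensen's inequality and Wald's lemma,
\[
\theta\,\CED_i\ge\log\E_\infty[e^{\theta\tau+L_\tau^i}]\ge\gamma\Big(\theta-\sum_u\lambda_uD_i^u\Big).
\]
This proves \eqref{eq:budgetbound} when $\theta>\theta^*(\beta)$. Otherwise the bound is trivial.
\end{IEEEproof}

\subsection{The screen-and-search algorithm}
Let $\theta<\theta^*(\beta)$, and suppose that $\mathbf s\in(0,1)^H$ and $\delta>0$ satisfy
\begin{equation}\label{eq:strict}
\max_u\chi_u(w\circ\mathbf s)\ge\theta\,|w\circ\mathbf s|+\delta\qquad\text{for all }w .
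\end{equation}
Mix a maximizer in \eqref{eq:thetastar} with a little of the cheapest experiment, and perturb the
result. This gives a rational $\lambda$ and an $\epsilon>0$ with
\[
\sum_u\lambda_u\rho(u)<\beta,\qquad \min_i\sum_u\lambda_uD_i^u\ge\theta+2\epsilon .
\]
The \emph{score} of model $i$ over a set of slots is the sum of $\theta+Z_n^i$ over those slots.

\begin{algorithm}[Screen-and-search]\label{alg:search}
Fix $A>0$, $\eta\in(0,1]$, and positive integers $k$ and $m$ such that every $\lambda_um$ is an
integer. Repeat the following cycle.
\begin{enumerate}
\item \emph{Screen.} Use each experiment $u$ exactly $\lambda_um$ times. If all $H$ scores over these
$m$ slots are at most $-\epsilon m$, end the cycle.
\item \emph{Search.} Otherwise continue for $km$ slots. In each slot, let $y_i$ be the score of
model $i$ since this search began, and let $w_i$ be proportional to $e^{\eta s_iy_i}$. Use an
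experiment that maximizes $\chi_u(w\circ\mathbf s)$.
\end{enumerate}
Let $Y_j^i$ be the score of model $i$ over cycle $j$. Set $W_0^i=0$ and
$W_j^i=(W_{j-1}^i)^++Y_j^i$. Stop at the end of the first cycle with $\max_is_iW_j^i\ge A$.
\end{algorithm}

The choice of experiments forgets the past at the end of each cycle. A misleading pre-change
history can therefore misdirect it only for a bounded time.

\begin{lemma}\label{lem:cycle}
The parameters $\eta$, $k$ and $m$ can be chosen so that, under $\Prob_\infty$, the mean cost of a
cycle is at most $\beta$ times its mean length, and $\E_\infty[e^{s_iY_1^i}]\le1/2$ for every $i$.
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:genupper}
Let $\theta<\theta^*(\beta)$ and let \eqref{eq:strict} hold. With the parameters of
Lemma~\ref{lem:cycle} and $A=\log(2H/\alpha)$, Algorithm~\ref{alg:search} is feasible, and
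\[
\theta\,\WED_i\le\frac{1-s_i}{s_i}\,|\log\alpha|+O(1)\qquad\text{for every }i,\text{ as }\alpha\to0 .
\]
\end{theorem}
\begin{IEEEproof}
The cycles are i.i.d.\ under $\Prob_\infty$, and have length at most $\ell=(k+1)m$. Since
$\E_\infty[e^{Y_1^i}]>1$, we have $\Prob_\infty(Y_1^i>0)>0$, and so $\gamma<\infty$.
Wald's lemma and Lemma~\ref{lem:cycle} give $\PDC\le\beta$.

The statistic $W_j^i$ is the largest of the sums $Y^i_{j-l+1}+\dots+Y^i_j$, $1\le l\le j$.
Thus $\E_\infty[e^{s_iW_j^i}]\le\sum_{l\ge1}2^{-l}=1$, and
\begin{equation}\label{eq:fa}
\Prob_\infty(\text{alarm in the first $j$ cycles})\le jHe^{-A}.
\end{equation}
It follows that $\gamma\ge\sum_{j\ge0}(1-jHe^{-A})^+\ge e^A/(2H)=1/\alpha$.

Now condition on $I_{\nu-1}$, with $\tau\ge\nu$. The cycle that contains slot $\nu$ ends within
$\ell$ slots. Let $t_j$ be the total length, and $\Sigma_j$ the total score of model $i$, of the $j$
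cycles after it. These are independent of the past. The algorithm has stopped by the first $j$
with $\Sigma_j\ge A/s_i$, so
\[
e^{\theta T_\nu}\le e^{2\theta\ell}\sum_{j\ge0}e^{\theta t_j}\,\indic_{\{\Sigma_j<A/s_i\}} .
\]
The log likelihood ratio of these $j$ cycles is $\Sigma_j-\theta t_j$. Under the post-change law,
the $j$th term of the sum therefore has mean
\[
\E_\infty[e^{\Sigma_j};\Sigma_j<A/s_i]\le e^{(1-s_i)A/s_i}\,\E_\infty[e^{s_i\Sigma_j}]
\le2^{-j}e^{(1-s_i)A/s_i}.
\]
Summing over $j$ proves the theorem.
\end{IEEEproof}

\subsection{Asymptotic optimality of the screen-and-search algorithm}
Call $d\in[0,\infty)^H$ \emph{achievable} if there are feasible policies $\Psi_\alpha$ with
\[
\limsup_{\alpha\to0}\frac{\WED_i(\Psi_\alpha)}{|\log\alpha|}\le d_i\qquad\text{for every }i .
\]

\begin{theorem}\label{thm:general}
Let $\beta>\min_u\rho(u)$, and let $d^*(\alpha,\beta)$ be the value of either version of
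Problem~\ref{prob:exp}.
\begin{enumerate}
\item For all but countably many $\theta\in(0,\theta^*(\beta))$, the set of achievable vectors is
$\mathcal D(\theta)$. The same holds with $\CED_i$ in place of $\WED_i$.
\item If $0<\theta<\theta^*(\beta)$, then $s(\theta)>0$. If, in addition, the nonincreasing
function $s(\cdot)$ is continuous at $\theta$, then
\[
d^*(\alpha,\beta)\sim\frac{|\log\alpha|}{I(\theta)}\qquad\text{as }\alpha\to0 .
\]
\item If $\theta>\theta^*(\beta)$, then
\[
d^*(\alpha,\beta)\sim\Big(1-\frac{\theta^*(\beta)}{\theta}\Big)\frac1\alpha\qquad\text{as }\alpha\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\theta<\theta^*(\beta)$. As $t\downarrow0$, $\chi_u(tw)/t$ increases to $\sum_iw_iD_i^u$, and
the convergence is uniform in $w$ by Dini's theorem. Also
$\max_u\sum_iw_iD_i^u\ge\theta^*(\beta)>\theta$. Hence $s(\theta)>0$, and $\mathcal D(\theta)$
contains the vector with all entries $1/I(\theta)$.

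\emph{Part 1.} By \eqref{eq:infobound}, every achievable vector lies in $\mathcal D(\theta)$,
for either metric. Conversely, let $\theta<\theta'<\theta^*(\beta)$ and $d\in\mathcal D(\theta')$.
Put $s_i=1/(1+\theta'd_i)$. For any $w$ and $0<t<1$, the point $p=t\,w\circ\mathbf s$ satisfies
\[
\theta'\sum_ip_id_i=t-|p|<1-|p| ,
\]
so $p\notin\mathcal B(\theta')$. Letting $t\uparrow1$ gives \eqref{eq:strict} with
$\delta=(\theta'-\theta)\min_is_i$. By Theorem~\ref{thm:genupper}, $(\theta'/\theta)d$ is achievable.

The achievable set is closed, by a diagonal argument, and $\mathcal D(\theta')$ grows as $\theta'$
decreases. So the closure of $\bigcup_{\theta'>\theta}\mathcal D(\theta')$ is achievable.
For each rational point $x$, the distance from $x$ to $\mathcal D(\theta)$ is monotone in $\theta$.
Outside a countable set of $\theta$, all these distances are continuous. At such $\theta$ the
closure equals $\mathcal D(\theta)$.

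\emph{Part 2.} The lower bound follows from \eqref{eq:infobound} with $|p|\to s(\theta)$.
By the argument for Part 1, the vector with all entries $1/I(\theta')$ is achievable for every
$\theta'\in(\theta,\theta^*(\beta))$. Let $\theta'\downarrow\theta$.

\emph{Part 3.} The lower bound is \eqref{eq:budgetbound}. If $\theta^*(\beta)=0$, use the cheapest
experiment and stop at time $\lceil1/\alpha\rceil$. Otherwise fix $0<\theta''<\theta^*(\beta)$.
As shown above, \eqref{eq:strict} can be satisfied for $\theta''$. Run Algorithm~\ref{alg:search},
designed for $\theta''$, with $A=3|\log\alpha|$. Force it to stop at the first end of a cycle at or
after time $n_0=\lceil1/\alpha\rceil+1$.

Wald's lemma again gives $\PDC\le\beta$. By \eqref{eq:fa},
$\gamma\ge n_0(1-n_0H\alpha^3)\ge1/\alpha$ for small $\alpha$. Since $T_\nu\le n_0+\ell$, the proof
of Theorem~\ref{thm:genupper} gives
\[
\theta\,\WED_i\le(\theta-\theta'')(n_0+\ell)+O(|\log\alpha|).
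\]
Let $\alpha\to0$ and then $\theta''\uparrow\theta^*(\beta)$.
\end{IEEEproof}

\begin{corollary}\label{cor:streams}
In the $K$-stream model with $0<\beta\le1$, we have $\theta^*(\beta)=\beta D_0/K$. For every
$0<\theta<\beta D_0/K$, we have $d^*(\alpha,\beta)\sim|\log\alpha|/I(\theta)$, where $s(\theta)$
is the root in $(0,1)$ of
\[
\min\{\chi(s),\chi(s/K)\}=\theta s .
\]
\end{corollary}
\begin{IEEEproof}
The maximum in \eqref{eq:thetastar} is attained by dividing the budget equally among the streams.
Observing stream $u$ gives $\chi_u(p)=\chi(p_u)$, and skipping gives 0. The largest entry of $w$
lies in $[1/K,1]$ and $\chi$ is concave. Therefore
\begin{equation}\label{eq:streams}
\min_w\max_u\chi_u(sw)=\min\{\chi(s),\chi(s/K)\},
\end{equation}
where the two values are attained at a unit vector and at the uniform vector. The right side of
\eqref{eq:streams}, divided by $s$, is continuous and strictly decreasing. So $s(\cdot)$ is continuous.
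\end{IEEEproof}

\begin{remark}
A decision maker who knows the affected stream has $\chi(s)$ in place of the minimum in
\eqref{eq:streams}. The term $\chi(s/K)$ accounts for the event that all the streams look slightly
abnormal, so that the observations are spread over them. When this term is strictly smaller at the
root, not knowing the stream increases the leading term of the delay. This does not happen for the
average delay \cite{xmm,vfm}.
\end{remark}

\section{Detection Within a Deadline}\label{sec:deadline}
We now solve Problem~\ref{prob:miss} for the $K$-stream model. The case $K=1$ is the on-off model.
The result also applies to a transient change that lasts $n$ slots and must be detected before it
ends. In this section $s$ is a free variable. Define
\[
\Gamma(s)=\min\Big\{\frac{s\beta D_0}{K},\ \chi\Big(\frac sK\Big),\ \chi(s)\Big\},\qquad
E(R,\beta)=\sup_{0<s\le1}\frac{\Gamma(s)-(1-s)R}{s}.
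\]
Since $\Gamma(1)=0$, we have $E(R,\beta)\ge0$.

\begin{theorem}\label{thm:deadline}
Let $R>0$ and $0<\beta\le1$. Let $P_n^*$ be the value of either version of Problem~\ref{prob:miss}
with $\alpha=e^{-nR}$. Then
\[
\lim_{n\to\infty}-\frac1n\log P_n^*=E(R,\beta).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Let $0<s<1$ and $0<\theta<\Gamma(s)/s$. Then $\theta<\theta^*(\beta)$, and by
\eqref{eq:streams}, condition \eqref{eq:strict} holds with all $s_i=s$. Theorem~\ref{thm:genupper}
and Markov's inequality give
\[
\log\WPM_n\le-\theta n+\frac{1-s}{s}\,nR+O(1).
\]
Let $\theta\uparrow\Gamma(s)/s$ and optimize over $s$. The value $s=1$ gives the trivial exponent 0.

\emph{Converse, step 1: a random change point.} Fix a feasible policy. Draw $\nu$ with
probabilities $\Prob_\infty(\tau\ge\nu)/\gamma$, and draw $I_{\nu-1}$ from $\Prob_\infty$ given
$\tau\ge\nu$. Run the policy for $n$ more slots, skipping all slots after $\tau$. Number these slots
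$1,\dots,n$, and put $T=\tau-\nu+1$. Let $P_0$ be the resulting law when there is no change, and
$P_i$ the law when stream $i$ changes at $\nu$. Averaging over $\nu$ gives, for $1\le t\le n$,
\begin{equation}\label{eq:palm}
P_0(T=t)\le\frac1\gamma\le\alpha,\qquad
P_0(\text{slot $t$ is observed})\le\PDC\le\beta,\qquad P_i(T>n)\le\CPM_n .
\end{equation}

\emph{Step 2: separation.} For $0<v<1$, let $f_v=f_0^{1-v}f_1^ve^{\chi(v)}$, and put
$a_v=D(f_v\|f_0)$ and $b_v=D(f_v\|f_1)$. These are finite, and $(1-v)a_v+vb_v=\chi(v)$.
Consider points of the plane of the following three types:
\[
\text{type 0: }\Big(0,\frac{\beta D_0}{K}\Big),\qquad
\text{type 1: }\Big(a_v,\ \frac{(K-1)a_v+b_v}{K}\Big),\qquad
\text{type 2: }(a_v,b_v).
\]
For $0<s<1$, the linear form $(x,y)\mapsto(1-s)x+sy$ equals $s\beta D_0/K$ at type 0, equals
$\chi(s/K)$ at type 1 with $v=s/K$, and equals $\chi(s)$ at type 2 with $v=s$.

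Let $E'>E(R,\beta)$. We claim that some finite convex combination $(\bar x,\bar y)$ of these points
has $\bar x<R$ and $\bar y<E'$. If not, the separation theorem gives an $s\in[0,1]$ such that
$(1-s)x+sy\ge(1-s)R+sE'$ at all the points. The point of type 0 excludes $s=0$. The value $s=1$ is
excluded because $b_v\le\chi(v)/v\to0$ as $v\to1$. For $0<s<1$ we get
$\Gamma(s)\ge(1-s)R+sE'$, which contradicts the choice of $E'$.

\emph{Step 3: change of measure.} Divide the $n$ slots into consecutive segments, one for each point
in the combination. Their lengths are proportional to the weights, up to rounding, and they are
ordered by type. Let $L^i$ be the log likelihood ratio of stream $i$ accumulated from slot 1.
Let $i^*$ maximize $L^i$ at the end of the segments of types 0 and 1. Define a law $Q$ by keeping
the policy and changing the densities of the observations as follows.
\begin{itemize}
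\item In the segment of type 0, every observation has density $f_0$.
\item In a segment of type 1, every observation has density $f_v$.
\item In a segment of type 2, observations of stream $i^*$ have density $f_v$, and the others have
density $f_0$.
\end{itemize}
Let $\Lambda=\log(dQ/dP_0)$. Under $Q$, the successive observations drawn from a given density in a
given segment are i.i.d. By the strong law, each sum below equals the number of its terms times
their mean, up to an error that is $o(n)$ in probability.

Each observation drawn from $f_v$ adds mean $a_v\ge0$ to $\Lambda$. Hence
$\Lambda\le n\bar x+o(n)$. To bound $\Lambda-L^{i^*}$, we use $L^{i^*}\ge K^{-1}\sum_iL^i$ over the
segments of types 0 and 1. The mean contribution of an observation to $\Lambda-K^{-1}\sum_iL^i$ is
$D_0/K$ in type 0, and $a_v-(a_v-b_v)/K\ge0$ in type 1. In type 2, an observation of stream $i^*$
contributes mean $b_v\ge0$ to $\Lambda-L^{i^*}$, and the other observations contribute nothing.

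Let the segment of type 0 have length $n_0$, and let $\epsilon>0$. On this segment $Q=P_0$.
By \eqref{eq:palm} and Markov's inequality, it contains at most $\beta n_0+\epsilon n$ observations
with probability at least $\epsilon/(1+\epsilon)$. Therefore the event
\[
F=\big\{\Lambda\le n(\bar x+\epsilon),\ \ \Lambda-L^{i^*}\le n(\bar y+\epsilon+\epsilon D_0)\big\}
\]
has $Q(F)\ge\epsilon/(1+\epsilon)-o(1)$, uniformly over the policy. Choose $\epsilon$ so small that
$\bar x+\epsilon<R$ and $\bar y+\epsilon+\epsilon D_0<E'$. By \eqref{eq:palm},
\[
Q(F,\,T\le n)\le e^{n(\bar x+\epsilon)}\,ne^{-nR}\to0 .
\]
Finally,
\[
K\,\CPM_n\ge\sum_iP_i(T>n)\ge\E_Q\big[e^{L^{i^*}-\Lambda};F,\,T>n\big]
\ge e^{-nE'}\Big(\frac{\epsilon}{1+\epsilon}-o(1)\Big).
\]
Letting $E'\downarrow E(R,\beta)$ proves the theorem.
\end{IEEEproof}

\begin{remark}
For $K=1$ and $\beta=1$, $E(R,\beta)$ is Hoeffding's exponent for testing $f_0$ against $f_1$.
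For $K=1$ and $\beta<1$, the part of that curve near $R=0$ is replaced by its tangent through the
point $(0,\beta D_0)$. Beyond the point of tangency, skipping observations does not reduce the exponent.
\end{remark}

\section{Trade-off Curves}\label{sec:curves}
The trade-offs are explicit for a shift in the mean of a Gaussian sequence, where
$\chi(v)=D_0v(1-v)$. In the on-off model,
\[
s=1-\theta/D_0,\qquad I(\theta)=D_0-\theta .
\]
Here $h(\kappa)=O(\sqrt{\log(1/\kappa)})$ as $\kappa\to0$. By Theorem~\ref{thm:onoff}, the last two
lines of \eqref{eq:three} hold with $O(\sqrt{|\log\alpha|})$ in place of $O(1)$.

For $K\ge2$ streams and $\beta=1$, Corollary~\ref{cor:streams} gives
\[
s(\theta)=\min\{1-\theta/D_0,\ K(1-K\theta/D_0)\},\qquad \theta<D_0/K .
\]
For $\theta\le D_0/(K+1)$, the first-order delay is the same as if the affected stream were known.
For $D_0/(K+1)<\theta<D_0/K$ it is strictly larger. For $\theta>D_0/K$ the delay is of order $1/\alpha$.

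Consider next one stream and a deadline, and let $\zeta$ be the allowed probability of a miss.
Let $\alpha,\zeta\to0$ with the ratio of their logarithms fixed. Inverting
Theorem~\ref{thm:deadline} shows that the shortest deadline is
\[
n\sim\frac1{D_0}\ \min_{0<x\le\beta}\Big(\frac{|\log\zeta|}{x}+\frac{|\log\alpha|}{1-x}\Big).
\]
Thus skipping has no first-order cost if and only if
\[
\beta\ge\frac{\sqrt{|\log\zeta|}}{\sqrt{|\log\zeta|}+\sqrt{|\log\alpha|}} .
\]
When $\zeta=\alpha$, half of the observations can be dropped at no cost, and no more.
Table~\ref{tab:gauss} compares the optimum with periodic sampling, which multiplies the deadline by
$1/\beta$. The entries are evaluated from the formula above and are not simulation results.

\begin{table}[htbp]
\centering
\caption{Limit of $n/|\log\alpha|$ for $\zeta=\alpha$, $f_0\sim\mathcal N(0,1)$ and
$f_1\sim\mathcal N(0.75,1)$}\label{tab:gauss}
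\begin{tabular}{|l|c|c|c|c|}
\hline
$\beta$ & 1 & 0.5 & 0.25 & 0.1\\
\hline
Optimal control & 14.2 & 14.2 & 19.0 & 39.5\\
Periodic sampling & 14.2 & 28.4 & 56.9 & 142.2\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
We determined how much pre-change data is needed for the detection delay to have an exponential
tail. The budget fixes the critical exponent $\theta^*(\beta)$ through the divergences
$D(f_0^u\|f_i^u)$, which do not appear in the leading term of the average delay. Below this exponent
the budget has no first-order cost. Above it, no policy improves on the order of the delay of a timer.

Three questions are not settled here. Theorem~\ref{thm:general} is a first-order result, and it omits
$\theta=\theta^*(\beta)$ and at most countably many other values of $\theta$. The bounds of
Theorem~\ref{thm:onoff} differ by $h(\kappa)$, which is unbounded near and below the critical duty
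cycle when $f_1/f_0$ is not bounded away from zero. For deadlines in the general model,
Theorem~\ref{thm:genupper} gives an achievable exponent, but we have proved a matching converse only
for identical streams.

\section*{APPENDIX}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:V}]
Let $\pi_1=r$, and $\pi_\nu=1$ for $\nu\ge2$. For $n\ge1$, the recursion gives
\[
V_n^i=1+\sum_{\nu=1}^n\pi_\nu\exp\big(\theta(n-\nu+1)+L_n^i-L_{\nu-1}^i\big).
\]
Apply Wald's likelihood ratio identity at the bounded stopping time $\tau\wedge n$. Since
$\Prob_{\nu,i}(\tau\ge\nu)=\Prob_\infty(\tau\ge\nu)$,
\[
\E_\infty[V^i_{\tau\wedge n}]
=1+\sum_{\nu=1}^n\pi_\nu\,\E_{\nu,i}\big[e^{\theta((\tau\wedge n)-\nu+1)};\tau\ge\nu\big]
\le1+(r-1+\gamma)\,e^{\theta\,\CED_i}.
\]
This is at most $2\gamma e^{\theta\,\CED_i}$, because $r\le\gamma$ and $\CED_i\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cycle}]
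During a search, consider the potential
\[
\Phi=\Big(\sum_ie^{\eta s_iy_i}\Big)^{1/\eta}\ \ge\ \max_ie^{s_iy_i}.
\]
It starts at $H^{1/\eta}$. If the current weights are $w$ and experiment $u$ is used, the conditional
mean of the next value of $\Phi$ is the current value multiplied by
\[
F_u(w,\eta)=\E_{f_0^u}\Big[\Big(\sum_iw_i\,e^{\eta s_i(\theta+Z^i)}\Big)^{1/\eta}\Big].
\]
The integrand is a power mean. It is dominated by $\sum_ie^{s_i(\theta+Z^i)}$, which is integrable,
and it decreases to the geometric mean as $\eta\downarrow0$. Hence $F_u(\cdot,\eta)$ is continuous
and decreases to the positive continuous function
\[
\exp\big(\theta|w\circ\mathbf s|-\chi_u(w\circ\mathbf s)\big).
\]
By Dini's theorem, the convergence is uniform in $w$. In view of \eqref{eq:strict}, we can fix $\eta$
so that $F_u(w,\eta)\le e^{-\delta/2}$ whenever $u$ maximizes $\chi_u(w\circ\mathbf s)$.
At the end of a search we then have
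\[
\E_\infty[e^{s_iy_i}]\le H^{1/\eta}e^{-\delta km/2}.
\]
Fix $k$ with $\delta k/2\ge\theta+1$.

Let $\sigma_i$ be the score of model $i$ over the screening. Since $s_i\le1$, we have
$\E_\infty[e^{s_i\sigma_i}]\le e^{\theta m}$. Given that a search takes place, it is independent of
the screening. Splitting according to whether there is a search gives
\[
\E_\infty[e^{s_iY_1^i}]\le e^{-s_i\epsilon m}+e^{\theta m}H^{1/\eta}e^{-\delta km/2}
\le e^{-s_i\epsilon m}+H^{1/\eta}e^{-m}.
\]
This is at most $1/2$ for large $m$.

By the law of large numbers, $\sigma_i/m\to\theta-\sum_u\lambda_uD_i^u\le-2\epsilon$ in probability.
So the probability $q_m$ of a search tends to zero. A cycle lasts at least $m$ slots, and thus the
ratio of its mean cost to its mean length is at most
\[
\sum_u\lambda_u\rho(u)+q_m\,k\max_u\rho(u).
\]
This is less than $\beta$ for large $m$.
\end{IEEEproof}

\begin{thebibliography}{99}
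\bibitem{lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,''
{\em Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.

\bibitem{pollak} M.~Pollak, ``Optimal detection of a change in distribution,''
{\em Ann. Statist.}, vol.~13, pp.~206--227, 1985.

\bibitem{page} E.~S. Page, ``Continuous inspection schemes,''
{\em Biometrika}, vol.~41, pp.~100--115, 1954.

\bibitem{moustakides} G.~V. Moustakides, ``Optimal stopping times for detecting changes in
distributions,'' {\em Ann. Statist.}, vol.~14, pp.~1379--1387, 1986.

\bibitem{bv} T.~Banerjee and V.~V. Veeravalli, ``Data-efficient quickest change detection in
minimax settings,'' arXiv:1211.3729, 2012.

\bibitem{bvcomp} T.~Banerjee and V.~V. Veeravalli, ``Data-efficient minimax quickest change
detection with composite post-change distribution,''
{\em IEEE Trans. Inf. Theory}, vol.~61, pp.~5172--5184, 2015.

\bibitem{lubenia} P.~V.~N. Lubenia and T.~Banerjee, ``Quickest change detection with
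cost-constrained experiment design,'' arXiv:2509.14186, 2025.

\bibitem{xmm} Q.~Xu, Y.~Mei, and G.~V. Moustakides, ``Optimum multi-stream sequential
change-point detection with sampling control,'' {\em IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{vfm} V.~V. Veeravalli, G.~Fellouris, and G.~V. Moustakides, ``Quickest change detection
with controlled sensing,'' {\em IEEE J. Sel. Areas Inf. Theory}, vol.~5, 2024.

\bibitem{poor} H.~V. Poor, ``Quickest detection with exponential penalty for delay,''
{\em Ann. Statist.}, vol.~26, pp.~2179--2205, 1998.

\bibitem{huang} Y.-H. Huang and V.~V. Veeravalli, ``Finite-horizon quickest change detection
balancing latency with false alarm probability,'' arXiv:2511.12803, 2025.

\bibitem{tajer} A.~Tajer and J.~Heydari, ``Probability-maximizing change detection:
Finite-window optimality,'' arXiv:2609.02570, 2026.

\bibitem{chandar} V.~Chandar and A.~Tchamkerten, ``Sampling constrained asynchronous
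communication: How to sleep efficiently,'' arXiv:1501.05930, 2015.

\bibitem{hayashi} M.~Hayashi, ``Discrimination of two channels by adaptive methods and its
application to quantum system,'' {\em IEEE Trans. Inf. Theory}, vol.~55, pp.~3807--3820, 2009.

\bibitem{nav} S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for
multihypothesis testing,'' {\em IEEE Trans. Autom. Control}, vol.~58, pp.~2451--2464, 2013.

\bibitem{pt} A.~S. Polunchenko and A.~G. Tartakovsky, ``On optimality of the Shiryaev--Roberts
procedure for detecting a change in distribution,''
{\em Ann. Statist.}, vol.~38, pp.~3445--3457, 2010.

\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,''
{\em Pacific J. Math.}, vol.~6, pp.~1--8, 1956.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi, ``Potential-based algorithms in on-line prediction
and game theory,'' {\em Machine Learning}, vol.~51, pp.~239--261, 2003.

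\bibitem{hoeffding} W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,''
{\em Ann. Math. Statist.}, vol.~36, pp.~369--401, 1965.

\bibitem{blahut} R.~E. Blahut, ``Hypothesis testing and information theory,''
{\em IEEE Trans. Inf. Theory}, vol.~20, pp.~405--417, 1974.

\bibitem{sgb} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error
probability for coding on discrete memoryless channels. I,''
{\em Information and Control}, vol.~10, pp.~65--103, 1967.
\end{thebibliography}
\end{document}
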